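# The Price of an Apparent Paradox: A Logarithmic Number of Missing Labels Can Reduce the Excess Error Rate in Normal Discrimination to Order $n^{-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahfock and McLachlan showed that, for two normal classes with a common covariance matrix, a partially classified sample can yield a better classifier than a completely classified one when labels tend to be missing at high entropy. Their efficiency grows without bound as the missing-label mechanism is sharpened, although the proportion of missing labels then tends to zero. We ask how many missing labels the gain requires. The dimension $p$ is fixed. The probability of a missing label may be any known nondecreasing function of the true entropy, and may change with the sample size $n$. For every $\lambda$, we find up to constant factors the smallest local minimax excess error rate attainable with at most $\lambda$ missing labels on average. It is never of smaller order than $n^{-2}$. It reaches this order if and only if, up to an additive constant, $\lambda$ is at least $\frac34\log n$ for $p=1$ and at least $\log n+(p-2)\log\log n$ for $p\ge2$. For fixed $\lambda$ and equal prior probabilities, the greatest asymptotic efficiency relative to complete classification is exactly $p/E(p-K_\lambda)_+$, where $K_\lambda$ is Poisson with mean $\lambda$. Within the original logistic mechanism with a fixed intercept, the smallest excess error rate is of order $n^{-2}\log n$.

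## 1 Introduction

When class labels are missing completely at random, the effect on an estimated Bayes' rule is a loss of efficiency, which was quantified for normal classes by Ganesalingam and McLachlan (1978) and O'Neill (1978). Ahfock and McLachlan (2020) observed that in practice the unclassified features tend to lie near the class boundaries. Working in the framework of Rubin (1976), they took the probability of a missing label to be

$$
\frac{\exp\{\xi_0+\xi_1d(\mathbf y;\beta)^2\}}{1+\exp\{\xi_0+\xi_1d(\mathbf y;\beta)^2\}},\tag{1}
$$

where $d(\mathbf y;\beta)$ is the discriminant function. They proved that the asymptotic relative efficiency (ARE) of the full-likelihood rule, compared with the rule from a completely classified sample, can exceed one.

Their tables contain a second puzzle. For Mahalanobis distance $\Delta=3$ and $\xi_0=3$, lowering $\xi_1$ from $-0.1$ to $-10$ reduces the proportion of missing labels from 0.58 to 0.05, and yet raises the ARE from 1.9 to 12.8. As $\xi_1\to-\infty$, their formula grows like $|\xi_1|^{1/2}$ while the proportion tends to zero. But a sample with no missing labels has efficiency one, so at any given sample size the trend must reverse. Indeed their simulations with $n=100$ gave only about a third of the value 12.8, and they suggested the scarcity of missing labels as a cause. This raises the question that we answer here. *How many missing labels does the paradox need, and how large can the gain be?*

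The information calculation has since been reviewed by Ahfock and McLachlan (2023), and extended to misspecified models by Wang, Wu and McLachlan (2026) and to several classes by Setoudehtazangi and McLachlan (2026). The closest work is that of Zhou et al. (2026), who study increasingly sharp mechanisms for exponential mixtures. They hold the missing proportion fixed and let $n$ tend to infinity before the sharpness. In all of this work the mechanism is fixed as $n$ grows, and the leading term in the excess error rate is of order $1/n$.

We fix the dimension $p$ and allow any mechanism that is nondecreasing in the entropy. Let $\mathcal E_n^*(\lambda)$ be the smallest local minimax excess error rate over all known mechanisms of this kind that leave at most $\lambda$ labels missing on average. Put $P_k=e^{-\lambda}\lambda^k/k!$. Our main result is that, uniformly in $\lambda$, $\mathcal E_n^*(\lambda)$ is of the same order as

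$$
\psi_n(\lambda)=\frac1{n^2}+\frac1n\sum_{k=0}^{p-1}P_k\min\{1,\;n^{(p-k)/2}P_k\}.\tag{2}
$$

For fixed $\lambda$ and equal prior probabilities we also obtain the exact constant. The greatest possible ARE is

$$
\frac{p}{E(p-K_\lambda)_+},\qquad K_\lambda\sim\text{Poisson}(\lambda),\tag{3}
$$

so that each missing label can remove one of the $p$ dimensions of the problem. A closed-form rule attains (3) for all sufficiently sharp mechanisms, without knowledge of the mechanism. Finally, we show that under (1) with $\xi_0$ fixed, the efficiency peaks at order $n/\log n$.

Several of the ingredients have precedents elsewhere. Yan, Chaudhuri and Javidi (2016) used abstentions near a boundary to reduce the number of queries in active learning. That a discontinuity can be located to within $1/n$ is classical (Ibragimov and Has'minskii, 1981), and Amiri and Dachian (2021) treat a transition of shrinking width in a Poisson intensity. The balance in (2) between small errors and rare large ones resembles the threshold effect in pulse-position modulation (Merhav, 2011). Gaps in a sample were used to locate a separator by Ben-David et al. (2009). Our lower bounds use the second-moment method and the van Trees inequality.

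## 2 Two-Class Normal Discrimination

An entity belongs to class $C_i$ with probability $\pi_i$, and its feature vector $\mathbf Y$ is then $N_p(\mu_i,\Sigma)$ $(i=1,2)$. Let $Z$ be the indicator of $C_1$, and let $\theta$ contain $\pi_1,\mu_1,\mu_2$ and the distinct elements of $\Sigma$, all unknown. The log posterior odds are

$$
d(\mathbf y;\beta)=\beta_0+\beta_1^T\mathbf y,\qquad \beta_1=\Sigma^{-1}(\mu_1-\mu_2),\qquad \beta_0=\log(\pi_1/\pi_2)-\tfrac12(\mu_1+\mu_2)^T\beta_1 .
$$

For any coefficient vector $b$, the rule $R_b$ allocates $\mathbf y$ to $C_1$ when $d(\mathbf y;b)>0$. Thus $R_\beta$ is the Bayes' rule. The excess error rate of an arbitrary rule $R$ is

$$
\mathrm{ex}(R;\theta)=\int_{R\neq R_\beta}f(\mathbf y;\theta)\,\bigl|\tanh\{d(\mathbf y;\beta)/2\}\bigr|\,d\mathbf y,\tag{4}
$$

where $f(\mathbf y;\theta)$ is the mixture density.

Fix $\theta_0$ with $0<\pi_1<1$ and Mahalanobis distance $\Delta>0$. We use canonical coordinates, in which $\Sigma=I_p$, both means lie on the first axis, and $d(\mathbf y;\beta)=\Delta y_1$ at $\theta_0$. Write

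$$
\mathbf y_\perp=(y_2,\ldots,y_p)^T,\qquad \mathbf x=(1,\mathbf y_\perp^T)^T\in\mathbb R^p .
$$

At $\theta_0$ the feature density is $g(y_1)\phi(\mathbf y_\perp)$, where $g$ is a mixture of two normal densities and $\phi$ is the standard normal density of the appropriate dimension. We have $E(\mathbf x\mathbf x^T)=I_p$.

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $\lambda$ or the mechanism. The symbol $\asymp$ denotes equality up to such factors. For $h\neq0$ and $\epsilon>0$,

$$
\Pr\{|\mathbf x^Th|\le\epsilon|\mathbf x||h|\}\le C\epsilon .\tag{5}
$$

This is trivial for $p=1$, and holds for $p\ge2$ because $\mathbf x/|\mathbf x|$ has a bounded density on the sphere.

Let $b^\circ\in\mathbb R^p$ denote $b$ with the coefficient of $y_1$ deleted, and put $c_*=\Delta g(0)/4$. A Taylor expansion of (4) gives

$$
\mathrm{ex}(R_b;\theta)=c_*\Delta^{-2}|(b-\beta)^\circ|^2+o(|b-\beta|^2)\qquad(\theta\to\theta_0,\ b-\beta\to0).\tag{6}
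$$

Since the excess error rate is at most one, $\mathrm{ex}(R_b;\theta)\le C|b-\beta|^2$ for all $b$ and all $\theta$ near $\theta_0$.

Let $V$ be the asymptotic covariance matrix at $\theta_0$ of the maximum likelihood (ML) estimator of $\beta$ from a completely classified sample. For $\pi_1=\pi_2$, Efron (1975) showed that $V$ is diagonal, with entries $4+\Delta^2$ in the $p$ positions retained in $\beta^\circ$. The expected excess error rate is then $\kappa p/n+o(1/n)$, where

$$
\kappa=c_*\sigma^2=\phi(\Delta/2)(1+\Delta^2/4)/\Delta,\qquad \sigma^2=(4+\Delta^2)/\Delta^2 .
$$

Our lower bounds use a submodel $\theta(h)$, indexed by small $h\in\mathbb R^p$, with $\theta(0)=\theta_0$. Complete $\beta$ to smooth local coordinates $(\theta_1,\beta)$, and let $A_{ij}$ be the corresponding blocks of the information matrix for one classified observation at $\theta_0$. Define

$$
d(\mathbf y;\beta(h))=\Delta(y_1+\mathbf x^Th),\qquad \theta_1(h)=\theta_1(0)-A_{11}^{-1}A_{12}\{\beta(h)-\beta(0)\}.
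$$

The information about $h$ at $h=0$ is $\Delta^2$ times the corresponding submatrix of $V^{-1}$, and so equals $\sigma^{-2}I_p$ when $\pi_1=\pi_2$. We write $f_h$ for the joint density of $(\mathbf Y,Z)$ and $f_h(\mathbf y)$ for its marginal. For small $h$,

$$
|\log(f_h/f_0)|\le C|h|(1+|\mathbf y|^2),\qquad \int(f_h-f_0)^2/f_0\le C|h|^2 .\tag{7}
$$

## 3 Mechanism for Missing Class Labels

Let $M$ be the missing-label indicator. The entropy of the posterior probabilities is a strictly decreasing function of $|d(\mathbf y;\beta)|$. We therefore define a *mechanism* to be any nonincreasing function $q:[0,\infty)\to[0,1]$, with

$$
\Pr(M=1\mid\mathbf y,z)=q(|d(\mathbf y;\beta)|).
$$

This includes (1) for $\xi_1\le0$, and logistic models that increase with the entropy or its logarithm. It also includes the *threshold mechanism* $q=1_{[0,w]}$, which is the limit of (1) as $\xi_0\to\infty$ with $\xi_1=-\xi_0/w^2$.

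The sample consists of $n$ independent observations $(\mathbf y_j,m_j)$, together with $z_j$ whenever $m_j=0$. Let $K=\sum_jm_j$, and let $\gamma=\gamma(q)$ be the probability of a missing label at $\theta_0$. With $\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-1/4}\}$, define

$$
\mathcal E_n(q)=\inf_{\hat R}\sup_{\theta\in\Theta_n}E_\theta\{\mathrm{ex}(\hat R;\theta)\},\qquad
\mathcal E_n^*(\lambda)=\inf_{q:\;n\gamma(q)\le\lambda}\mathcal E_n(q).
$$

The first infimum is over all rules formed from the sample, linear or not, and they may use $q$ and $\theta_0$. The case $\lambda=0$ is that of complete classification.

It is convenient to put $r(t)=q(\Delta|t|)$ and $r_h(\mathbf y)=r(y_1+\mathbf x^Th)$. Then $\gamma=\int rg$, and $r_h$ is the probability of a missing label under $\theta(h)$.

We let $\tilde\beta$ be the usual ML estimate of $\beta$ computed from the classified observations alone, and set $\tilde\beta=0$ if it does not exist.

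## 4 Minimax Excess Error Rate

**Theorem 1 (Main Result).** *There are positive constants $c$, $C$ and $n_0$, depending only on $p$, $\Delta$ and $\pi_1$, such that*

$$
c\,\psi_n(\lambda)\le\mathcal E_n^*(\lambda)\le C\,\psi_n(\lambda)\qquad(n\ge n_0,\ 0\le\lambda\le n),
$$

*where $\psi_n$ is given by (2). The upper bound is attained with a threshold mechanism.*

**Corollary 1.** *We have $\mathcal E_n^*(\lambda_n)=O(n^{-2})$ if and only if $\lambda_n-\lambda_n^*$ is bounded below, where*

$$
\lambda_n^*=\begin{cases}\tfrac34\log n,&p=1,\\ \log n+(p-2)\log\log n,&p\ge2.\end{cases}
$$

**Remark 1.** The terms of (2) may be read as follows. With probability about $P_k$ there are $k$ unclassified features. If $k<p$, they leave the boundary free in $p-k$ directions, at a cost of order $1/n$. If this were the only effect, the critical number would be $\log n+(p-1)\log\log n$ for every $p$.

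However, the true boundary also lies in a band that contains no *classified* feature. Roughly $n^{(p-k)/2}P_k$ false positions of the boundary, within distance $n^{-1/2}$ of the true one, reproduce the whole pattern of missing labels. When this number is small, the empty band identifies the boundary.

The proof uses four lemmas, which are proved in the Appendix. The first reduces classification to estimation.

**Lemma 1.** *For every $\epsilon>0$ there are a $\delta>0$ and a map $R\mapsto\hat h(R)\in\mathbb R^p$ such that $\mathrm{ex}(R;\theta(h))\ge(1-\epsilon)c_*|\hat h(R)-h|^2$ for all rules $R$ and all $|h|\le\delta$.*

The second shows that the sets of features left unclassified under two distant boundaries hardly overlap, whatever the mechanism.

**Lemma 2.** *Fix $C_1$. Suppose that $\lambda=n\gamma\le3\log n$, that $|h|,|h'|\le C_1n^{-1/2}$, and that $F(\mathbf y,z)>0$ satisfies $|\log(F/f_0)|\le C_1n^{-1/2}(1+|\mathbf y|^2)$. Then, uniformly as $n\to\infty$,*

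$$
n\int Fr_h=\lambda+o(1),\qquad n\int Fr_hr_{h'}\le\Omega(n|h-h'|)+o(1),
$$

*where $\Omega(s)=\min\{\lambda-c\min(s,\lambda),\ C(1+\lambda)^{3/2}s^{-1/2}\}$.*

The third limits what can be learnt from the empty band. For $N$ independent classified observations from $f_h$, write $E_h$ for expectation and put $L_h=\prod_{j=1}^N\{1-r_h(\mathbf Y_j)\}$. Let $\mathbb B$ be the ball $|h|\le n^{-1/2}$.

**Lemma 3.** *Suppose that $\lambda=n\gamma\le3\log n$ and $n-p\le N\le n$. Let $\nu$ be the uniform distribution on a set $A\subset\mathbb B$ of volume $|A|>0$. Suppose that two independent draws from $\nu$ are at least $\frac14n^{-1/2}$ apart with probability at least $\frac12$. Then for large $n$, every function $\hat h$ of the $N$ observations satisfies*

$$
\int E_h\{L_h|\hat h-h|^2\}\,\nu(dh)\ge\frac cn\,e^{-\lambda}\min\{1,\ n^p|A|e^{-\lambda}\}.
$$

The fourth concerns the preliminary estimate.

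**Lemma 4.** *Let $\theta\in\Theta_n$. Let $\tilde\beta$ be computed from $N\in[n/2,n]$ independent observations with density proportional to $f(\mathbf y,z;\theta)\omega(\mathbf y)$, where $0\le\omega\le1$ and $E_\theta(1-\omega)\le n^{-3/4}$. Then*

$$
\Pr(|\tilde\beta-\beta|>\delta)\le Ce^{-cn\delta^2}\qquad(0<\delta\le1).
$$

*If also $N/n\to1$, then $\sqrt n(\tilde\beta-\beta)\to N(0,V)$ in distribution.*

**Proof of Theorem 1.** We have $\psi_n\asymp1/n$ for $\lambda\le p$, and $\psi_n\asymp n^{-2}$ for $\lambda\ge3\log n$. Also $\psi_n$ is decreasing for $\lambda\ge p$. Hence $\psi_n(\lambda')\ge c\psi_n(\lambda)$ whenever $\lambda'\le\lambda$. For the lower bound it is therefore enough to prove that $\mathcal E_n(q)\ge c\psi_n(n\gamma)$ for every $q$.

*Step 1: the floor $n^{-2}$.* Compare $h=0$ with $h=(\delta,0,\ldots,0)^T$. The function $r$ has total variation at most 2, so $\int|r(t+\delta)-r(t)|\,dt\le2\delta$. By this and (7), the two laws of $(\mathbf Y,Z,M)$ are within $C\delta$ in total variation.

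For $\delta=c/n$ with $c$ small, the laws of the two samples are within $\frac12$. Le Cam's two-point bound and Lemma 1 give $\mathcal E_n(q)\ge cn^{-2}$. This settles the lower bound for $n\gamma>3\log n$.

*Step 2: the other terms of the lower bound.* Let $\lambda=n\gamma\le3\log n$. By Lemma 1 it suffices to bound the Bayes risk of an estimator $\hat h$ under squared error, for a prior density $\varpi$ on $h$. This risk is a sum over the possible sets of unclassified indices. Each of the $\binom nk$ sets of size $k$ contributes a term of the form

$$
\int\varpi(h)\int\prod_{i=1}^kf_h(\mathbf y_i)r_h(\mathbf y_i)\;E_h\{L_h|\hat h-h|^2\}\;d\mathbf y_1\cdots d\mathbf y_k\,dh,\tag{8}
$$

where $N=n-k$, and $\hat h$ depends on $\mathbf y_1,\ldots,\mathbf y_k$ and on the $N$ classified observations. Let $B_k$ be the sum of these terms.

Take $\varpi$ uniform on $\mathbb B$. We show that

$$
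B_k\ge\frac cn\,\lambda^ke^{-\lambda}\min\{1,\ n^{(p-k)/2}\lambda^ke^{-\lambda}\}\qquad(0\le k\le p-1).\tag{9}
$$

For $k=0$ this is Lemma 3 with $A=\mathbb B$. So let $k\ge1$ and $\lambda>0$.

By monotonicity, $\gamma\le(\sup g)\int_{-1}^1r+r(1)\le C\int_{-1}^1r$. Hence, if $\eta$ is a sufficiently small constant multiple of $\gamma$, then $\int_{-1}^1r(|t|+\eta)\,dt\ge\eta$. Monotonicity also gives

$$
r_h(\mathbf y_i)\ge\frac1{2\eta}\int_{-1}^1r(|t_i|+\eta)\,1\{|y_{i1}+\mathbf x_i^Th-t_i|\le\eta\}\,dt_i .
$$

Insert this in (8), and replace the variable $y_{i1}$ by $a_i=t_i-y_{i1}$. Restrict $(\mathbf y_{1\perp},\ldots,\mathbf y_{k\perp})$ to a fixed compact set of positive measure on which $\mathbf x_1,\ldots,\mathbf x_k$ are linearly independent. Restrict each $a_i$ to $|a_i|\le cn^{-1/2}$, with $c$ small. On this region $f_h(\mathbf y_i)\ge c$.

Once the $t_i$, $a_i$ and $\mathbf x_i$ are fixed, the unclassified features are fixed, and $h$ ranges over

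$$
A=\{h\in\mathbb B:\ |\mathbf x_i^Th-a_i|\le\eta,\ i=1,\ldots,k\}.
$$

The component of $h$ in the span of the $\mathbf x_i$ lies in a parallelepiped of volume $\asymp\eta^k$, within $\frac12n^{-1/2}$ of the origin. The orthogonal component ranges over a ball of dimension $p-k\ge1$ and radius between $\frac12n^{-1/2}$ and $n^{-1/2}$. Thus $A$ satisfies the hypothesis of Lemma 3, and

$$
n^p|A|\asymp\lambda^kn^{(p-k)/2},\qquad |A|/|\mathbb B|\asymp\eta^kn^{k/2}.
$$

The integrals over the $t_i$, with their factors $1/(2\eta)$, contribute at least $c$. Those over the $a_i$ contribute at least $cn^{-k/2}$. So $B_k$ is at least $c\binom nk\eta^k\asymp\lambda^k$ times the bound in Lemma 3. This proves (9), and with it the lower bound.

*Step 3: a rule for the upper bound.* For $\lambda<1$, take $q=0$ and use Lemma 4. For $\lambda>3\log n$, use the construction for $\lambda=3\log n$. So assume that $1\le\lambda\le3\log n$, and take $q=1_{[0,w]}$ with $n\gamma=\lambda$.

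Call $b$ *compatible* if, for every $j$, $|d(\mathbf y_j;b)|\le w$ holds exactly when $m_j=1$. Almost surely $\beta$ is interior to the set of compatible vectors. Let $\hat\beta$ be a compatible vector with rational coordinates whose distance from $\tilde\beta$ is within $1/n$ of the infimum over such vectors. Then

$$
|\hat\beta-\beta|\le2|\tilde\beta-\beta|+1/n .\tag{10}
$$

Fix $\theta\in\Theta_n$. An affine change of coordinates, uniformly close to the identity, puts $\theta$ in canonical form and alters (10) only by a constant factor. Until the end of this proof, $\Delta$ and $g$ refer to $\theta$. The unclassified features are those in the band $S=\{|y_1|\le v\}$, where $v=w/\Delta\asymp\lambda/n$. We have $n\Pr(S)=\lambda\{1+O(n^{-1/4})\}=\lambda+o(1)$.

Let $\mathcal G$ be the event that $K\le n/2$ and $|\tilde\beta-\beta|\le n^{-1/3}$. By Lemma 4, its complement has probability $o(n^{-2})$. On $\mathcal G$, write $d(\mathbf y;\hat\beta)=\hat\Delta(y_1+\mathbf x^T\hat h)$. Then $|\hat h|\le Cn^{-1/3}$, $|w/\hat\Delta-v|\le1/n$, and the excess error rate is at most $C|\hat h|^2$ by (4).

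For $s=1,2,4,\ldots$ with $s\le Cn^{2/3}$, let

$$
D_{s,k}=\mathcal G\cap\{K=k,\ s/n<|\hat h|\le2s/n\}.
$$

The expected excess error rate is at most

$$
\frac C{n^2}+C\sum_s\frac{s^2}{n^2}\sum_k\Pr(D_{s,k}).\tag{11}
$$

On $D_{s,k}$ we have $|\tilde\beta-\beta|\ge(cs-C)/n$ by (10). Conditioning on the unclassified indices and applying Lemma 4 gives

$$
\Pr(D_{s,k})\le CP_k\,e^{-cs^2/n}\qquad(k\le p-1).\tag{12}
$$

*Step 4: counting false boundaries.* Cover the shell $s/n<|h|\le2s/n$ by $O(s^p)$ balls of radius $1/n$ with centres in the shell. For a centre $h$, put

$$
S^\pm=\{|y_1+\mathbf x^Th|\le v\pm2|\mathbf x|/n\}.
$$

If $\mathcal G$ occurs and $|\hat h-h|\le1/n$, then the band $\{|d(\mathbf y;\hat\beta)|\le w\}$ contains $S^-$ and is contained in $S^+$. By compatibility, every unclassified feature then lies in $S\cap S^+$, and no classified feature lies in $S\cup S^-$.

We need three estimates. First, $g$ is bounded and Lipschitz and $v|h|=o(1/n)$, so

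$$
\lambda-C\le n\Pr(S^-)\le C\lambda .
$$

Second, by (5) and $v\ge c/n$,

$$
\Pr(S\cap S^+)\le Cv\Pr\{|\mathbf x^Th|\le Cv|\mathbf x|\}\le Cv^2/|h| .
$$

Third, shifting $[-v,v]$ by $\mathbf x^Th$ uncovers a length $\min(|\mathbf x^Th|,2v)$ of it. So, again by (5),

$$
\Pr(S\cap S^+)\le\Pr(S)-c\min(|h|,v)+C/n .
$$

Put $\alpha=\Pr(S\cup S^-)$, which is $O(\lambda/n)$, and

$$
\varrho_s=\min\{C\lambda^2/s,\ \lambda-c\min(s,\lambda)+C\}.
$$

With suitable constants, the three estimates give $ne^\alpha\Pr(S\cap S^+)\le\varrho_s$ and $n\alpha\ge2\lambda-\varrho_s-C$. The probability that $k$ features lie in $S\cap S^+$ and the rest lie outside $S\cup S^-$ is therefore

$$
\binom nk\Pr(S\cap S^+)^k(1-\alpha)^{n-k}\le Ce^{-2\lambda+\varrho_s}\varrho_s^k/k! .
$$

Given this event and the $k$ indices, Lemma 4 applies with $\omega$ the indicator of the complement of $S\cup S^-$. Summing over the centres, we obtain

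$$
\Pr(D_{s,k})\le Cs^pe^{-cs^2/n}e^{-2\lambda+\varrho_s}\varrho_s^k/k! .\tag{13}
$$

*Step 5: summation.* If $s\le\lambda^2$, then $\min(s,\lambda)\ge\sqrt s$, and the sum of (13) over $k$ is at most $Cs^pe^{-c\sqrt s}$. These shells contribute $O(n^{-2})$ to (11).

If $s>\lambda^2$, then $\varrho_s\le C\lambda^2/s\le C$. By (12) and (13),

$$
\Pr(D_{s,k})\le Ce^{-cs^2/n}\min\{P_k,\ s^{p-k}P_k^2\}\quad(k\le p-1),\qquad
\sum_{k\ge p}\Pr(D_{s,k})\le Ce^{-cs^2/n}\lambda^{2p}e^{-2\lambda}.
$$

For dyadic $s$ and fixed $j\ge0$, we have $\sum_s(s/n)^2s^je^{-cs^2/n}\le Cn^{j/2-1}$. Hence each $k\le p-1$ contributes at most a constant times the corresponding term of (2).

The values $k\ge p$ contribute at most $C\lambda^{2p}e^{-2\lambda}/n$. Since $1\le\lambda\le3\log n$, both $\lambda^{2p}e^{-2\lambda}\le CP_{p-1}$ and $\lambda^{2p}e^{-2\lambda}\le C\sqrt nP_{p-1}^2$ hold. So this contribution is absorbed by the term $k=p-1$. ∎

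**Proof of Corollary 1.** For $k\le p-2$, the $k$th term of (2) is $O(n^{-2})$ if and only if $P_k=O(1/n)$. For $k=p-1$, the condition is $P_{p-1}=O(n^{-3/4})$, which settles the case $p=1$.

For $p\ge2$, the condition on $P_0$ forces $\lambda_n\ge\log n-O(1)$. All the others then follow from $P_{p-2}=O(1/n)$, that is, from $\lambda_n-(p-2)\log\lambda_n\ge\log n-O(1)$. In this range of $\lambda_n$, the last inequality is equivalent to the stated condition. ∎

**Remark 2.** For $\lambda=a\log n$ with $a>0$, Theorem 1 gives $\mathcal E_n^*(\lambda)=n^{-\chi+o(1)}$. If $p\ge2$, then $\chi=\min(1+a,2)$. If $p=1$, then $\chi=1+a$ for $a\le\frac12$, $\chi=\frac12+2a$ for $\frac12\le a\le\frac34$, and $\chi=2$ thereafter.

## 5 Asymptotic Relative Efficiencies

We now fix $\lambda$ and find the exact constant. Consider the estimator that stays close to $\tilde\beta$ while drawing the boundary through the unclassified features,

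$$
\hat\beta=\arg\min_b\Bigl[\frac1n\sum_{j=1}^n\{d(\mathbf y_j;b)-d(\mathbf y_j;\tilde\beta)\}^2+\sqrt n\sum_{j=1}^nm_j\,d(\mathbf y_j;b)^2\Bigr]=(G+\sqrt n\,H)^{-1}G\tilde\beta .\tag{14}
$$

Here $\dot{\mathbf y}=(1,\mathbf y^T)^T$, $G=n^{-1}\sum_j\dot{\mathbf y}_j\dot{\mathbf y}_j^T$ and $H=\sum_jm_j\dot{\mathbf y}_j\dot{\mathbf y}_j^T$. It does not use $q$, $\lambda$ or $\theta_0$.

**Theorem 2.** *Let $\pi_1=\pi_2$ at $\theta_0$, and fix $\lambda\ge0$.*

*(a) We have $n\mathcal E_n^*(\lambda)\to\kappa E(p-K_\lambda)_+$. Hence $\mathcal E_n^*(0)/\mathcal E_n^*(\lambda)$ tends to (3).*

*(b) Let $q_n$ be mechanisms for which, at $\theta_0$, $n\gamma\to\lambda$ and $E\{Md(\mathbf Y;\beta)^2\}=o(n^{-5/2})$. Then the estimator (14) satisfies*

$$
nE_\theta\{\mathrm{ex}(R_{\hat\beta};\theta)\}\to\kappa E(p-K_\lambda)_+
$$

*uniformly over $\theta\in\Theta_n$.*

**Remark 3.** The conditions in (b) hold for the threshold mechanism with $n\gamma=\lambda$. They also hold for (1) with $\xi_0$ fixed and $\xi_1=-an^2$, for the value of $\lambda$ determined by $a>0$. In both cases $E(Md^2)=O(n^{-3})$. Along the latter sequence, the fixed-mechanism formula for the ARE is of order $n$, whereas the actual efficiency converges to (3).

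**Proof of Theorem 2.** *Part (b).* Take any sequence $\theta_n\in\Theta_n$. The densities of $(d(\mathbf Y;\beta),\mathbf Y_\perp)$ under $\theta_n$ and $\theta_0$ have ratio $1+o(1)$ on the ball of radius $\log n$. Their tails outside this ball, even when weighted by $d^2$, are smaller than any power of $n$. So both conditions on $q_n$ hold at $\theta_n$, and $K$ converges in distribution to $K_\lambda$. If $\lambda>0$, the law of $\mathbf Y$ given $M=1$ converges to that of $(0,\mathbf Y_\perp)$ with $\mathbf Y_\perp$ standard normal.

Put $\zeta=\sqrt n(\tilde\beta-\beta)$. Then $\sqrt n(\hat\beta-\beta)=e-e'$, where

$$
(G+\sqrt nH)e=G\zeta,\qquad (G+\sqrt nH)e'=nH\beta .
$$

Multiplying these equations by $e^T$ and $e'^T$ respectively, and using the Cauchy–Schwarz inequality, gives

$$
e^TGe+\sqrt n\,e^THe\le\zeta^TG\zeta,\qquad e'^TGe'\le\tfrac14n^{3/2}\beta^TH\beta .\tag{15}
$$

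The last quantity has expectation $\frac14n^{5/2}E(Md^2)=o(1)$. Also $G\to\mathrm{diag}(1,1+\Delta^2/4,1,\ldots,1)$ in probability.

Condition on a set of $k$ unclassified indices, labelled $1,\ldots,k$. Then $\zeta$ is independent of the unclassified features, and $\zeta^\circ\to N(0,(4+\Delta^2)I_p)$ by Lemma 4. By (15), $e=O_p(1)$ and $\dot{\mathbf y}_i^Te=o_p(1)$. Since $y_{i1}=o_p(1)$, it follows that $\mathbf x_i^Te^\circ=o_p(1)$ for $i\le k$.

Any $p$ or fewer of the limiting vectors $\mathbf x_i$ are almost surely linearly independent. If $k\ge p$, we conclude that $e^\circ=o_p(1)$. If $k<p$, we also use the fact that $G(e-\zeta)$ lies in the span of the $\dot{\mathbf y}_i$. This shows that, up to $o_p(1)$, $e^\circ$ is the projection of $\zeta^\circ$ on the orthogonal complement of $\mathbf x_1,\ldots,\mathbf x_k$.

By (6), $n\,\mathrm{ex}(R_{\hat\beta};\theta_n)$ therefore converges in distribution to $\kappa$ times a chi-squared variable with $(p-K_\lambda)_+$ degrees of freedom.

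Outside an event of probability $o(1/n)$, the eigenvalues of $G$ lie in $[c,C]$, $K\le n/2$ and $|\tilde\beta-\beta|\le1$. There (15) gives $n\,\mathrm{ex}\le C|\zeta|^2+Ce'^TGe'$, which is uniformly integrable by Lemma 4. This proves (b). By Remark 3 it also proves the upper bound in (a).

*Lower bound in (a).* Let $q_n$ be any mechanisms with $n\gamma\le\lambda$. Since $E(p-K_\lambda)_+$ decreases in $\lambda$, we may pass to a subsequence and rename the limit, so that $n\gamma\to\lambda$.

Put $u=\sqrt n\,h$, and give $u$ the prior density $\varpi(u)\propto(D^2-|u|^2)_+^2$. Its information $J=\int|\nabla\varpi|^2/\varpi$ is $O(D^{-2})$. By Lemma 1, it suffices to bound the Bayes risk of an estimator $\hat u$, and we may assume that $|\hat u|\le D$. Decompose this risk into terms $B_k$ as in (8), and fix $k\le p-1$.

Replace $y_{i1}$ by $t_i=y_{i1}+\mathbf x_i^Th$, and restrict to $|t_i|\le T$ and $|\mathbf y_{i\perp}|\le T$. There $f_h(\mathbf y_i)=\{1+o(1)\}g(t_i)\phi(\mathbf y_{i\perp})$. By monotonicity, $\int_{-T}^Trg\ge\gamma\Pr(|Y_1|\le T)$.

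Write $u=a+v$, where $a$ lies in the span of the $\mathbf x_i$ and $v$ in its orthogonal complement, which has dimension $\ell=p-k$ almost surely. Given the $t_i$, the $\mathbf x_i$ and $a$, the unclassified features do not depend on $v$. Hence

$$
B_k\ge\{1-o(1)\}\binom nk\{\gamma\Pr(|Y_1|\le T)\}^k\int_{|\mathbf y_{i\perp}|\le T}\Bigl\{\int b_n(a)\,da\Bigr\}\prod_{i=1}^k\phi(\mathbf y_{i\perp})\,d\mathbf y_{i\perp},\tag{16}
$$

where

$$
b_n(a)=\inf_{|\hat u|\le D}\int\varpi(a+v)\,E_h\{L_h|\hat u-u|^2\}\,dv
$$

and the infimum is over functions of the $N$ classified observations. Let $b_n^0(a)$ be the same quantity with $L_h$ omitted. We claim that

$$
b_n(a)-e^{-\lambda}b_n^0(a)\to0.\tag{17}
$$

The loss $|\hat u-u|^2$ is a linear combination, with bounded coefficients, of the functions $\varphi(u)=1,u_1,\ldots,u_p,|u|^2$. Let $\Lambda_h=\prod_{j}f_h(\mathbf Y_j,Z_j)/f_0(\mathbf Y_j,Z_j)$. It is enough to show for each such $\varphi$ that

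$$
E_0\Bigl[\Bigl\{\int\varpi(u)\varphi(u)\Lambda_h(L_h-e^{-\lambda})\,dv\Bigr\}^2\Bigr]\to0 .
$$

Take $u\ne u'$, put $F=f_hf_{h'}/f_0$, and let $I_n=(\int F)^N$. By (7), $\int F=1+O(1/n)$, so $I_n$ is bounded. Since $n|h-h'|\to\infty$, Lemma 2 gives

$$
E_0(\Lambda_h\Lambda_{h'})=I_n,\quad E_0(\Lambda_h\Lambda_{h'}L_h)=I_ne^{-\lambda}+o(1),\quad E_0(\Lambda_h\Lambda_{h'}L_hL_{h'})=I_ne^{-2\lambda}+o(1).
$$

Thus $E_0\{\Lambda_h\Lambda_{h'}(L_h-e^{-\lambda})(L_{h'}-e^{-\lambda})\}\to0$ boundedly. The set $u=u'$ is null because $\ell\ge1$, so (17) follows by dominated convergence.

The van Trees inequality (Gill and Levit, 1995) states that, for an $\ell$-dimensional parameter in a regular model, the Bayes risk under squared error is at least $\ell^2$ divided by the sum of two terms. These are the prior mean of the trace of the Fisher information, and the information $\int|\nabla\varpi|^2/\varpi$ of the prior, which must vanish on the boundary of its support.

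Put $W(a)=\int\varpi\,dv$ and $J(a)=\int|\nabla\varpi|^2/\varpi\,dv$. The information about $u$ in the $N$ observations tends uniformly to $\sigma^{-2}I_p$. Hence, for $|a|<D$,

$$
\liminf b_n^0(a)\ge\frac{\ell^2W(a)^2}{\ell\sigma^{-2}W(a)+J(a)}.
$$

By the Cauchy–Schwarz inequality, the integral of the right-hand side over $a$ is at least $\ell^2/(\ell\sigma^{-2}+J)$. Now apply Fatou's lemma in (16) and let $T\to\infty$, to obtain

$$
\liminf B_k\ge P_k\,\frac{(p-k)^2}{(p-k)\sigma^{-2}+J}.
$$

Sum over $k$, let $D\to\infty$, and let $\epsilon\to0$ in Lemma 1. This gives $\liminf n\mathcal E_n(q_n)\ge c_*\sigma^2E(p-K_\lambda)_+$, as required. ∎

Table 1 lists values of (3). For equal priors, the fixed-mechanism ARE of Ahfock and McLachlan (2020) depends on $\Delta$ but not on $p$. In contrast, (3) depends on $p$ but not on $\Delta$.

**Table 1.** Greatest ARE with $\lambda$ missing labels on average, for $\pi_1=\pi_2$ and any $\Delta>0$.

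| | $\lambda=1$ | $\lambda=2$ | $\lambda=3$ | $\lambda=5$ |
|---|---|---|---|---|
| $p=1$ | 2.72 | 7.39 | 20.1 | 148 |
| $p=2$ | 1.81 | 3.69 | 8.03 | 42.4 |
| $p=3$ | 1.48 | 2.46 | 4.46 | 17.5 |
| $p=5$ | 1.25 | 1.65 | 2.34 | 5.70 |
| $p=10$ | 1.11 | 1.25 | 1.43 | 1.99 |

Our last result finds the height of the peak in efficiency under the logistic mechanism. It holds for any $0<\pi_1<1$.

**Theorem 3.** *Fix $\xi_0$, and let $q_{\xi_1}$ denote the mechanism (1). Then, with constants that may also depend on $\xi_0$,*

$$
\inf_{\xi_1\le0}\mathcal E_n(q_{\xi_1})\asymp\frac{\log n}{n^2}.
$$

*This order is attained with an expected number of missing labels of order $\log n$.*

**Proof of Theorem 3.** Write $q_{\xi_1}(t)=Q(t/w)$, where $Q(t)=1/\{1+\exp(t^2-\xi_0)\}$ and $w=|\xi_1|^{-1/2}\in(0,\infty]$. Then $\gamma\asymp\min(w,1)$.

If $n\gamma\le\frac12\log n$, the term $k=0$ in Theorem 1 gives $\mathcal E_n(q_{\xi_1})\ge cn^{-3/2}$. Otherwise, compare $h=0$ with $h=(\delta,0,\ldots,0)^T$. The derivatives of $\sqrt Q$ and $\sqrt{1-Q}$ are square integrable. With (7), this shows that the squared Hellinger distance between the two laws of $(\mathbf Y,Z,M)$ is at most $C\delta^2(1+1/w)\le C\delta^2/\gamma$. Taking $\delta^2=c\gamma/n$ in the two-point bound gives $\mathcal E_n(q_{\xi_1})\ge c\gamma/n\ge cn^{-2}\log n$.

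For the upper bound, take $w=a(\log n)/n$ with $a$ a large constant. For $\theta\in\Theta_n$, the discriminant function is a positive multiple, close to $\Delta$, of $t=y_1+\mathbf x^Th$ for some small $h$. Fit the boundary $y_1+\mathbf x^T\hat h=0$ to the unclassified features by least squares, so that

$$
\hat h-h=-U^{-1}\sum_jm_j\mathbf x_jt_j,\qquad U=\sum_jm_j\mathbf x_j\mathbf x_j^T .
$$

By (4), the resulting excess error rate is at most $C|\hat h-h|^2$.

The joint density of $(t,\mathbf y_\perp)$ and its derivative in $t$ are bounded by $Ce^{-c|\mathbf y_\perp|^2}$. Since $Q$ is even, both $E(M|\mathbf x|^2t^2)$ and $|E(M\mathbf xt)|$ are $O(w^3)$. Hence $E|\sum_jm_j\mathbf x_jt_j|^2\le Cnw^3$.

Choose $p$ small disjoint balls of values of $\mathbf y_\perp$, such that any $p$ vectors $\mathbf x$ taken one from each are uniformly linearly independent. (For $p=1$, simply count all unclassified features.) The number of unclassified features in each ball is binomial with mean at least $cnw$. By Chernoff's bound, the smallest eigenvalue of $U$ is at least $cnw$, except with probability $pe^{-cnw}$. This probability is at most $n^{-2}$ when $a$ is large. The expected excess error rate is therefore at most $Cw/n+n^{-2}=O(n^{-2}\log n)$. ∎

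## 6 Discussion

With sharp mechanisms, the gain is governed by the number of missing labels relative to the dimension, rather than by their proportion. A bounded number gives a bounded gain, a logarithmic number gives a gain of order $n$, and no mechanism that is monotone in the entropy gives more. The logistic mechanism with a fixed intercept falls short of this order by a factor $\log n$.

As in Ahfock and McLachlan (2020), the mechanism depends on the true $\beta$. The results therefore measure what a perfectly calibrated annotator can convey by declining to classify. They give an analyst no reason to delete labels.

We have kept $p$ fixed, and have found the exact constant only for fixed $\lambda$ and equal prior probabilities. The rule for Theorem 1 uses the width of the band, and we have not determined the critical number of missing labels when this width is unknown. The results are for large samples, and we have not assessed their accuracy by simulation.

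## Appendix

### Reduction from classification to estimation (Lemma 1)

Choose $T$ so that $\Gamma=E[\mathbf x\mathbf x^T1\{|\mathbf y_\perp|\le T\}]$ has all eigenvalues at least $1-\epsilon/2$. Next choose $W$ and $\delta$ small. Then, for $|y_1|\le W$, $|\mathbf y_\perp|\le T$ and $|h|\le\delta$, we have $|\mathbf x^Th|\le W$, and the integrand of (4) is at least

$$
(1-\epsilon/2)\,2c_*\,\phi(\mathbf y_\perp)\,|y_1+\mathbf x^Th| .
$$

Fix $\mathbf y_\perp$ and put $a=\mathbf x^Th$. Let $\mathcal S$ be the set of $y_1\in[-W,W]$ that $R$ allocates to $C_1$, and put $\hat a=|\mathcal S|-W$, which does not depend on $h$. The integral of $|y_1+a|$ over the part of $[-W,W]$ on which $R$ differs from the Bayes' rule is

$$
\int_{-W}^W\bigl(1\{y_1>-a\}-1_{\mathcal S}(y_1)\bigr)(y_1+a)\,dy_1 .
$$

Among sets of the same length as $\mathcal S$, this is least for $(-\hat a,W]$, where it equals $\frac12(\hat a-a)^2$. Put $\hat h=\Gamma^{-1}E[\mathbf x\hat a\,1\{|\mathbf y_\perp|\le T\}]$. By the projection property of least squares,

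$$
\mathrm{ex}(R;\theta(h))\ge(1-\epsilon/2)c_*E[(\hat a-\mathbf x^Th)^21\{|\mathbf y_\perp|\le T\}]\ge(1-\epsilon/2)c_*(\hat h-h)^T\Gamma(\hat h-h).
$$

The lemma follows. ∎

### The overlap of two mechanisms (Lemma 2)

Put $\epsilon_n=n^{-1/2}\log^2n$. We have $|(\log g)'(t)|\le C(1+|t|)$. So on the ball $|\mathbf y|\le\log n$,

$$
\sum_zF(\mathbf y,z)=\{1+O(\epsilon_n)\}\,g(y_1+\mathbf x^Th)\,\phi(\mathbf y_\perp).
$$

Outside the ball, both $F$ and $g(y_1+\mathbf x^Th)\phi(\mathbf y_\perp)$ have mass $O(n^{-2})$. The substitution $t=y_1+\mathbf x^Th$ gives the first assertion. It also gives

$$
n\int Fr_hr_{h'}\le nE[\rho(a)1\{|\mathbf y_\perp|\le\log n\}]+o(1),\qquad \rho(a)=\int g(t)r(t)r(t+a)\,dt,
$$

where $a=\mathbf x^T(h'-h)$. Here $|a|\le Cn^{-1/2}\log n$.

Put $\gamma_+=\gamma+C(\gamma\epsilon_n+n^{-2})$, so that $n\gamma_+=\lambda+o(1)$. By the same truncation, replacing $g(t)$ by $g(t-a)$ in an integral of $gr$ over any set increases it by at most $\gamma_+-\gamma$.

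Suppose that $a>0$; the case $a<0$ is similar. Splitting the integral at $-a/2$ and using $r\le1$,

$$
\rho(a)\le\int_{t\le-a/2}g(t)r(t)\,dt+\int_{t>a/2}g(t-a)r(t)\,dt\le\gamma_+-c\,a\,r(a/2).
$$

One of $|t|$ and $|t+a|$ is at least $a/2$. Hence $r(t)r(t+a)\le r(a/2)\{r(t)+r(t+a)\}$, and so $\rho(a)\le2\gamma_+r(a/2)$. Eliminating $r(a/2)$ between these two bounds yields

$$
\rho(a)\le\frac{\gamma_+}{1+c|a|/\gamma_+}.\tag{18}
$$

By (5), $|a|\ge c|h-h'|$ with probability at least $\frac12$, and $E|a|^{-1/2}\le C|h-h'|^{-1/2}$. The first fact and (18) give the first bound in $\Omega$. The second fact, with $1/(1+z)\le z^{-1/2}$, gives the second. ∎

### The information in an empty band (Lemma 3)

Let $p_h=L_h\prod_{j=1}^Nf_h(\mathbf y_j,z_j)$ and $\bar p=\int p_h\,\nu(dh)$. For each value of the data, the weighted squared error is minimized by the weighted mean of $h$. So the left-hand side in Lemma 3 is at least

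$$
\frac12\iint|h-h'|^2\Bigl(\int\frac{p_hp_{h'}}{\bar p}\Bigr)\nu(dh)\,\nu(dh').\tag{19}
$$

For $\nu$-almost every $h$, $p_h$ vanishes almost everywhere on $\{\bar p=0\}$. By the Cauchy–Schwarz inequality, for almost every pair $(h,h')$,

$$
\int\frac{p_hp_{h'}}{\bar p}\ge\frac{\bigl\{\int(p_hp_{h'}L_hL_{h'})^{1/2}\bigr\}^2}{\int\bar p\,L_hL_{h'}}.\tag{20}
$$

Suppose that $|h-h'|\ge\frac14n^{-1/2}$. By (7) and Lemma 2 with $F=(f_hf_{h'})^{1/2}$, the numerator of (20) is

$$
\Bigl\{\int F(1-r_h)(1-r_{h'})\Bigr\}^{2N}\ge\Bigl(1-\frac{2\lambda+C}n\Bigr)^{2n}\ge ce^{-4\lambda}.
$$

The denominator is

$$
\int\Bigl\{\int f_{h''}(1-r_h)(1-r_{h'})(1-r_{h''})\Bigr\}^N\nu(dh'').
$$

Expand the product, drop the negative cubic term, and apply Lemma 2 with $F=f_{h''}$. The integrand is then at most

$$
C\exp\{-3\lambda+\Omega(n|h-h'|)+\Omega(n|h-h''|)+\Omega(n|h'-h''|)\}.
$$

The distance $|h-h'|$, and at least one of the other two distances, is at least $\frac18n^{-1/2}$. At such distances $\Omega=o(1)$. So the denominator is at most

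$$
Ce^{-3\lambda}\sup_{h\in\mathbb B}\int e^{\Omega(n|h-h''|)}\,\nu(dh'').
$$

For $s\ge(1+\lambda)^3$ we have $\Omega(s)\le C$. For smaller $s$ we use $\Omega(s)\le\lambda-c\min(s,\lambda)$, together with

$$
\int_{z\in\mathbb R^p,\ |z|\le(1+\lambda)^3}e^{-c\min(|z|,\lambda)}\,dz\le C+C(1+\lambda)^{3p}e^{-c\lambda}\le C .
$$

The denominator is therefore at most $Ce^{-3\lambda}\{1+e^\lambda/(n^p|A|)\}$, and (20) is at least $ce^{-\lambda}\min\{1,n^p|A|e^{-\lambda}\}$. The pairs considered have probability at least $\frac12$, so (19) gives the result. ∎

### The preliminary estimate (Lemma 4)

The estimate $\tilde\beta$ is a function of the sample mean of $\mathbf T=(Z,Z\mathbf Y,\mathbf Y,\mathbf Y\mathbf Y^T)$. This function is smooth near $E_{\theta_0}\mathbf T$, and maps $E_\theta\mathbf T$ to $\beta$. The components of $\mathbf T$ are sub-exponential, uniformly for $\theta$ near $\theta_0$.

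By Hölder's inequality, weighting by $\omega$ changes the mean of $\mathbf T$ by $O\{(n^{-3/4})^{3/4}\}=o(n^{-1/2})$ and its covariance matrix by $o(1)$. For large $n$ it at most doubles the exponential moments. The tail bound now follows from Bernstein's inequality. The limit law follows from the Lindeberg central limit theorem and the delta method. ∎
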